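\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage[margin=2.6cm]{geometry}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\NG}{\mathcal N_\Gamma}
\newcommand{\Gkl}{\Gamma^{(k,\ell)}}
\newcommand{\vx}{\mathbf x}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\MsD}{M_{\mathrm{sD}}}

\title{Condition number bounds for dG IETI-DP methods with T-junctions and arbitrarily short interfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the Dual-Primal Isogeometric Tearing and Interconnecting (IETI-DP) solver with fat vertices that Schneckenleitner and Takacs proposed for discontinuous Galerkin discretizations on planar multi-patch domains with T-junctions. Their condition number bound needs a lower bound on the interface lengths, which a sliding interface violates whenever two corners pass each other. We remove this assumption. For regular geometry functions, patchwise quasi-uniform grids and a sufficiently large penalty parameter, we prove the bound $Cm\max_\Gamma(1+\log_+(p|\Gamma|/h_\Gamma))^2$. Here, $p$ is the spline degree, $m\le p$ is the largest multiplicity of an inner knot, $h_\Gamma$ is the \emph{coarser} of the two grid sizes at the interface $\Gamma$, and $C$ does not depend on how the patches are arranged. We also show that T-junctions can help the solver. For splines of maximum smoothness on layouts whose inner vertices are T-junctions of three patches, under local conditions on the coefficients, the interface lengths and the boundary vertices, the bound improves to $C(1+\log_+(H/(ph)))^2$, which decreases with the degree. For maximum smoothness, both bounds are attained on model layouts.
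\end{abstract}

\section{Introduction}\label{sec:1}

In Isogeometric Analysis (IgA), \cite{HCB}, splines serve both to describe the computational domain and to discretize the differential equation. Realistic domains are built from many patches. If the patches are coupled by the symmetric interior penalty discontinuous Galerkin (SIPG) method, cf.~\cite{Arnold,TakacsDG}, neither their grids nor their corners have to match. A corner of one patch may then lie inside a side of another patch and form a T-junction. This is the typical situation between the rotor and the stator of an electrical machine.

Dual-Primal Isogeometric Tearing and Interconnecting (IETI-DP) methods, \cite{KPJT}, are the isogeometric version of FETI-DP, \cite{Farhat}. Their extension to discontinuous Galerkin (dG) discretizations rests on the artificial interfaces of Dryja, Galvis and Sarkis~\cite{DGS13}, see~\cite{HL,Hofer}. For Neumann-Neumann methods for low-order elements on geometrically non-conforming partitions, see~\cite{DGS12}. Schneckenleitner and Takacs gave an analysis that is explicit in the spline degree~$p$, first for conforming discretizations~\cite{ST19} and then for dG discretizations~\cite{ST20}. In~\cite{ST21,STT}, they treated T-junctions by making all basis functions primal that do not vanish at a vertex. (Such ``fat vertices'' also occur in isogeometric BDDC methods, cf.~\cite{BCPS}.) The main theorem of~\cite{STT} bounds the condition number by
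\begin{equation}\label{eq:old}
 C\,p\,\Big(1+\log p+\max_k\log\frac{H_k}{h_k}\Big)^2
 \qquad\text{if}\qquad |\Gkl|\ge c\,H_k\ \text{ for all interfaces }\Gkl,
\end{equation}
where $H_k$ are the patch sizes, $h_k$ are the grid sizes and $C$ depends on $c$. Takacs and Tyoler~\cite{TT} obtained a bound of the same form for a conforming coupling at T-junctions.

Two questions are left open by~\eqref{eq:old}. First, a rotating machine passes through positions with arbitrarily short interfaces, so~\eqref{eq:old} is not uniform in the angle. The assumption in~\eqref{eq:old} also excludes large patches with many small neighbors. Second, the experiments in~\cite{ST21,STT} show condition numbers that \emph{decrease} when $p$ is increased. Removing the factor $p$ from~\eqref{eq:old} would not account for this.

We address both questions. Throughout, the geometry functions are regular, the grids are quasi-uniform on each patch and the penalty parameter is sufficiently large. Let $m\le p$ be the largest multiplicity of an inner knot and let $\log_+ t:=\max\{0,\log t\}$. For the solver from~\cite{STT}, we prove the bound
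\begin{equation}\label{eq:new1}
 C\,m\,\Big(1+\max_{k,\ell}\log_+\frac{p\,|\Gkl|}{\max\{h_k,h_\ell\}}\Big)^2
\end{equation}
with no condition on the interface lengths, the number of neighbors, the sizes of adjacent patches or the coefficient jumps (Theorem~\ref{thm:main}). This implies~\eqref{eq:old}. Only the coarser grid at each interface enters, and there is no algebraic factor in $p$ for splines of maximum smoothness ($m=1$).

Next, suppose that all inner vertices are T-junctions of three patches and that the local conditions of Theorem~\ref{thm:T} on the coefficients, the lengths and the boundary vertices hold. For $m=1$, the same solver then satisfies the bound
\begin{equation}\label{eq:new2}
 C\,\Big(1+\max_k\log_+\frac{H_k}{p\,h_k}\Big)^2,
\end{equation}
in which the degree has moved to the denominator. If the corners of the patches are made fat as well, then~\eqref{eq:new2} holds for $m=1$ on all layouts and for all coefficients. For $m=1$, we prove matching lower bounds on two model layouts (Theorem~\ref{thm:sharp}). We do not claim that the factor $m$ is optimal for repeated knots.

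The analysis uses the algebraic framework of~\cite{MDT} and shares its overall plan with~\cite{STT}. It differs in that the jump on an interface is estimated by quantities that live on this interface alone, and in that it exploits the high order to which the jump vanishes at a fat vertex. Other borrowed ideas are credited where they are used.

The paper is organized as follows. Sections~\ref{sec:2} and~\ref{sec:3} fix the model problem and its discretization. Section~\ref{sec:4} describes the solver and states the upper bounds. Section~\ref{sec:5} contains examples and the lower bounds, and Section~\ref{sec:6} concludes. All proofs are collected in the Appendix.

\section{The model problem}\label{sec:2}

We adopt the setting of~\cite{STT}. A bounded, simply connected Lipschitz domain $\Omega\subset\mathbb R^2$ is partitioned into open patches $\Omega^{(k)}=G_k(\widehat\Omega)$, $k=1,\dots,K$, where $\widehat\Omega:=(0,1)^2$ and each geometry function $G_k$ extends to a homeomorphism of the closures. We set $H_k:=\operatorname{diam}\Omega^{(k)}$. The \emph{sides} and \emph{corners} of a patch are the images of those of $\widehat\Omega$. The boundary $\partial\Omega$ is assumed to be a union of whole sides, the Dirichlet sides.

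We write $\ell\in\NG(k)$ if $\ell\ne k$ and $\Gkl:=\partial\Omega^{(k)}\cap\partial\Omega^{(\ell)}$ has positive length $|\Gkl|$. As in~\cite{STT}, each such \emph{interface} is a connected part of one side of $\Omega^{(k)}$ and of one side of $\Omega^{(\ell)}$. The end points of the interfaces are the \emph{vertices}.

Let $f\in L_2(\Omega)$ and let $\alpha$ take a constant value $\alpha_k>0$ on each patch $\Omega^{(k)}$. We seek $u\in H^1_0(\Omega)$ with
\[
 \int_\Omega\alpha\,\nabla u\cdot\nabla v\dd x=\int_\Omega fv\dd x\qquad\text{for all }v\in H^1_0(\Omega).
\]

\section{The discretization using IgA and SIPG}\label{sec:3}

Fix a degree $p\ge1$. Each patch carries two $p$-open knot vectors on $[0,1]$, which define spline spaces $\cS^{(k,1)}$ and $\cS^{(k,2)}$. We denote by $m\in\{1,\dots,p\}$ the largest multiplicity of an inner knot in any of the knot vectors, with $m:=1$ if there are no inner knots. The local spaces are
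\[
 V^{(k)}:=\{v=\widehat v\circ G_k^{-1}:\ \widehat v\in\cS^{(k,1)}\otimes\cS^{(k,2)},\ v=0\text{ on the Dirichlet sides}\},
\]
with their tensor-product B-spline bases. Let $\widehat h_k$ and $\widehat h_{\min,k}$ be the lengths of the largest and the smallest non-empty knot span in the two knot vectors of $\Omega^{(k)}$. We set $h_k:=\widehat h_kH_k$ and $h_{k\ell}:=\min\{h_k,h_\ell\}$.

The SIPG solution is the function $u\in V:=V^{(1)}\times\dots\times V^{(K)}$ with $a_h(u,v)=\int_\Omega fv\dd x$ for all $v\in V$, where
\begin{equation}\label{eq:ah}
\begin{aligned}
 a_h(u,v):=\sum_{k=1}^K\alpha_k\bigg(&\int_{\Omega^{(k)}}\nabla u^{(k)}\cdot\nabla v^{(k)}\dd x
 +\sum_{\ell\in\NG(k)}\frac{\delta p^2}{h_{k\ell}}\int_{\Gkl}(u^{(\ell)}-u^{(k)})(v^{(\ell)}-v^{(k)})\dd s\\
 &+\sum_{\ell\in\NG(k)}\frac12\int_{\Gkl}\frac{\partial u^{(k)}}{\partial n_k}(v^{(\ell)}-v^{(k)})+\frac{\partial v^{(k)}}{\partial n_k}(u^{(\ell)}-u^{(k)})\dd s\bigg).
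\end{aligned}
\end{equation}
Here, $n_k$ is the outer unit normal of $\Omega^{(k)}$ and $\delta$ is the penalty parameter.

\section{The dG IETI-DP solver}\label{sec:4}

Subsections~\ref{subs:1} to~\ref{subs:4} recall the solver from~\cite{STT}, together with one variant of its primal space. The results are stated in Subsection~\ref{subs:5}.

\subsection{Local subspaces and local problem}\label{subs:1}

Each patch keeps a copy of the traces of its neighbors on artificial interfaces:
\[
 V_e^{(k)}:=V^{(k)}\times\prod_{\ell\in\NG(k)}V^{(k,\ell)},\qquad V^{(k,\ell)}:=\{v|_{\Gkl}:v\in V^{(\ell)}\}.
\]
The basis of $V^{(k,\ell)}$ consists of the non-zero traces on $\Gkl$ of the basis functions of $V^{(\ell)}$. Elements of $V_e^{(k)}$ are written as $(u^{(k)},(u^{(k,\ell)})_{\ell})$. The local bilinear form $a_e^{(k)}$ is the $k$-th summand of~\eqref{eq:ah}, with $u^{(\ell)}$ and $v^{(\ell)}$ replaced by $u^{(k,\ell)}$ and $v^{(k,\ell)}$.

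From its stiffness matrix, we eliminate the basis functions of $V^{(k)}$ that vanish on $\partial\Omega^{(k)}$. This gives a Schur complement $S^{(k)}$ on the space $W_e^{(k)}$, which is obtained from $V_e^{(k)}$ by restricting $u^{(k)}$ to $\partial\Omega^{(k)}$. We set $W:=\prod_kW_e^{(k)}$ and $S:=\operatorname{diag}(S^{(1)},\dots,S^{(K)})$. We identify functions with their coefficient vectors and write $\|u\|_S^2:=u^\top Su$.

\subsection{Primal degrees of freedom}\label{subs:2}

We consider two choices.
\begin{itemize}
\item \textbf{Alg.~A} is the method from~\cite{STT}. A basis function of $V^{(k)}$ is primal if it is non-zero at some vertex.
\item \textbf{Alg.~F} has fat corners. In addition to those of Alg.~A, a basis function of $V^{(k)}$ is primal if its trace on some side is one of the first $p$ or the last $p$ B-splines of the corresponding knot vector.
\end{itemize}
The space $\widetilde W\subseteq W$ consists of the functions for which the coefficient of each primal basis function agrees with those of all its copies. We call a vertex $\vx\in\partial\Omega^{(k)}$ \emph{fat for $\Omega^{(k)}$} if it is not a corner of $\Omega^{(k)}$ or if Alg.~F is used.

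\subsection{Jump matrices and Lagrange multipliers}\label{subs:3}

The remaining basis functions of $V^{(k)}$ with non-zero trace are called dual. Such a trace is positive exactly on an open arc that contains no vertex. It is therefore supported in a single interface $\Gkl$, vanishes at both of its end points, and has exactly one copy, which lies in $V^{(\ell,k)}$. The jump matrix $B$ has one row for each dual basis function. This row forms the difference between its coefficient and that of its copy. We assume that there is at least one dual basis function, since otherwise no iteration is needed.

\subsection{The IETI system and its preconditioner}\label{subs:4}

Let $\widetilde S$ be the restriction of the bilinear form given by $S$ to $\widetilde W$. The SIPG problem is equivalent to an energy minimization over $\widetilde W$ under the constraint $Bu=0$. Eliminating $u$ leaves a system
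\[
 F\underline\lambda=\underline d,\qquad F:=B\widetilde S^{-1}B^\top,
\]
for the Lagrange multipliers; see~\cite[Section~4]{STT} for the evaluation of $F$ by local solves and one coarse solve. The system is solved by conjugate gradients with the scaled Dirichlet preconditioner
\[
 \MsD:=B_DSB_D^\top,\qquad B_D:=BD^{-1}.
\]
The diagonal matrix $D$ has the entry $(\alpha_k+\alpha_\ell)/\alpha_\ell$ for each dual degree of freedom of $W_e^{(k)}$ that belongs to $\Gkl$. Its entries for the primal degrees of freedom play no role.

\subsection{Condition number estimates}\label{subs:5}

For a vertex $\vx\in\partial\Omega^{(k)}$, we define the radius
\[
 \rho_k(\vx):=\begin{cases}p\,h_k/m^2&\text{if $\vx$ is fat for $\Omega^{(k)}$},\\ h_k/p&\text{otherwise.}\end{cases}
\]
Since $m\le p$, we always have $\rho_k(\vx)\ge h_k/p$.

\begin{theorem}\label{thm:main}
Assume that
\begin{itemize}
\item there is a constant $C_G$ with $\|\nabla G_k\|_{\ell^2}\le C_GH_k$ and $\|(\nabla G_k)^{-1}\|_{\ell^2}\le C_GH_k^{-1}$ on the closure of $\widehat\Omega$ for all $k$, and
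\item there is a constant $C_Q$ with $\widehat h_k\le C_Q\,\widehat h_{\min,k}$ for all $k$.
\end{itemize}
Then there are constants $\delta_0$ and $C$, depending only on $C_G$ and $C_Q$, such that for all $\delta\ge\delta_0$ and for both Alg.~A and Alg.~F,
\[
 \kappa(\MsD F)\le C\,m\,\Lambda^2,\qquad
 \Lambda:=1+\max_{\Gkl}\ \max_{\vx}\ \log_+\frac{|\Gkl|}{\max\{\rho_k(\vx),\rho_\ell(\vx)\}},
\]
where the maxima are taken over all interfaces and over their two end points $\vx$.
\end{theorem}

For Alg.~A, this gives~\eqref{eq:new1}. Since $|\Gkl|\le C_GH_k$, it also gives the bound in~\eqref{eq:old} without the assumption made there, and it gives~\eqref{eq:new2} for Alg.~F with $m=1$.

At a T-junction of three patches, the vertex is fat for only one of them in Alg.~A. The other two patches meet in ordinary corners, so Theorem~\ref{thm:main} uses the small radius for their common interface. The next theorem shows that the third patch ties these two together, provided that its coefficient is not too small.

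\begin{theorem}\label{thm:T}
In addition to the assumptions of Theorem~\ref{thm:main}, let there be a constant $C_T\ge1$ such that each vertex $\vx$ is of one of the following two types.
\begin{itemize}
\item[(T)] Exactly three interfaces $\Gamma^{(i,k)}$, $\Gamma^{(i,\ell)}$ and $\Gkl$ end in $\vx$, the point $\vx$ is not a corner of $\Omega^{(i)}$, and
\[
 \min\{\alpha_k,\alpha_\ell\}\le C_T\,\alpha_i,\qquad|\Gkl|\le C_T\min\{|\Gamma^{(i,k)}|,|\Gamma^{(i,\ell)}|\}.
\]
\item[(D)] Exactly one interface $\Gkl$ ends in $\vx$, and both $\Omega^{(k)}$ and $\Omega^{(\ell)}$ have a Dirichlet side that ends in $\vx$.
\end{itemize}
Then, for all $\delta\ge\delta_0$, Alg.~A satisfies
\[
 \kappa(\MsD F)\le C\,m\,\Lambda_T^2,\qquad\Lambda_T:=1+\max_k\max_{\ell\in\NG(k)}\log_+\frac{m^2\,|\Gkl|}{p\,h_k},
\]
where $C$ depends only on $C_G$, $C_Q$ and $C_T$.
\end{theorem}

The condition on the lengths in (T) follows from the assumption in~\eqref{eq:old}.

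\section{Examples and lower bounds}\label{sec:5}

Consider first a sliding interface. A rigid rotation of the rotor changes none of $C_G$, $C_Q$, $H_k$ and $h_k$. So Theorem~\ref{thm:main} gives the bound $Cm(1+\log p+\max_k\log(H_k/h_k))^2$ with one constant for all angles, including those at which two corners almost coincide.

Next, we consider the two partitions of $\Omega=(0,3)^2$ in Figure~\ref{fig:layouts}. The \emph{checkerboard} consists of nine unit squares. The \emph{pinwheel} consists of the square $(1,2)^2$ and the rectangles $(0,2)\times(0,1)$, $(2,3)\times(0,2)$, $(1,3)\times(2,3)$ and $(0,1)\times(1,3)$.

\begin{figure}[h]
\centering
\begin{tikzpicture}
 \fill[gray!20] (1,1) rectangle (2,2);
 \draw (0,0) grid (3,3);
 \begin{scope}[xshift=5cm]
  \fill[gray!20] (1,1) rectangle (2,2);
  \draw (0,0) rectangle (2,1) (2,0) rectangle (3,2) (1,2) rectangle (3,3) (0,1) rectangle (1,3);
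 \end{scope}
\end{tikzpicture}
\caption{Checkerboard (left) and pinwheel (right)}\label{fig:layouts}
\end{figure}

\begin{theorem}\label{thm:sharp}
On these two layouts, let $\alpha=1$, let the geometry functions be affine, let $\delta\ge\delta_0$, and use splines of degree $p$ and maximum smoothness on the square grid with physical spacing $1/n$, $n\in\mathbb N$. Suppose that there is at least one dual basis function. Then $\kappa(\MsD F)$ is bounded from above and from below by absolute positive constants times
\[
 \begin{cases}
 (1+\log(np))^2&\text{for Alg.~A on the checkerboard},\\
 (1+\log_+(n/p))^2&\text{for Alg.~A on the pinwheel and for Alg.~F on both layouts}.
 \end{cases}
\]
\end{theorem}

So, for the same solver, the dependence on $p$ has opposite directions on a layout with regular corners and on a layout with T-junctions.

We report no new experiments. As an illustration, we quote the condition numbers in~\cite[Table~1]{ST21} for the first of two ring domains with T-junctions. After $r$ uniform refinements, they are $5.5$ for $(r,p)=(6,3)$ and $5.6$ for $(7,6)$, and they are $6.2$ for $(7,3)$ and $6.3$ for $(8,6)$. Within each pair, the product $ph$ is the same, and this product is the quantity that appears in~\eqref{eq:new2}.

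\section{Conclusions}\label{sec:6}

For regular planar patches with quasi-uniform grids and a sufficiently large penalty parameter, the IETI-DP solver with fat vertices is robust with respect to short interfaces, the number of neighbors and the relative sizes of the patches. For splines of maximum smoothness, a fat vertex acts like a constraint on a neighborhood of size $ph$. This leads to bounds that improve with the degree, both on the layouts of Theorem~\ref{thm:T} and, with fat corners, on all layouts. The exact dependence on the knot multiplicity, graded grids and three-dimensional problems are not covered by our results.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{theorem}{0}

We write $a\lesssim b$ if $a\le cb$ with a constant $c$ that depends only on $C_G$ and $C_Q$ (and on $C_T$ in the proof of Theorem~\ref{thm:T}). We write $a\eqsim b$ if also $b\lesssim a$. After some preliminaries, we prove inverse estimates for splines, an extension estimate and estimates on a single interface. The three theorems are proved at the end.

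\subsection{Preliminaries}

For an interval $I=(a,b)$, we denote the $L_2(I)$-norm by $\|\cdot\|_I$, and we set
\begin{gather*}
 |f|_{1/2,I}^2:=\int_I\int_I\frac{(f(x)-f(y))^2}{(x-y)^2}\dd y\dd x,\qquad
 N_a(f)^2:=\int_I\frac{f(x)^2}{|x-a|}\dd x,\\
 \|f\|_{00,I}^2:=|f|_{1/2,I}^2+2N_a(f)^2+2N_b(f)^2 .
\end{gather*}
We drop the index $I$ if it is clear. Arcs are identified with intervals by arc length. These three quantities are invariant under dilations. On an arc of $\partial\Omega^{(k)}$, they are thus equivalent to their counterparts on the parameter domain, regardless of the length of the arc.

The norm $\|f\|_{00,I}$ equals the $|\cdot|_{1/2,\mathbb R}$-seminorm of the extension of $f$ by zero. If the functions $f_i$ are supported in non-overlapping intervals $I_i\subseteq I$, then for almost every pair $(x,y)$ at most two of the differences $f_i(x)-f_i(y)$ are non-zero. This gives the well-known estimate (cf.~\cite{vP})
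\begin{equation}\label{eq:sum}
 \Big\|\sum_if_i\Big\|_{00,I}^2\le2\sum_i\|f_i\|_{00,I_i}^2 .
\end{equation}
If the arcs $\gamma_i$ cover almost every point of $\partial\Omega^{(k)}$ at most twice, the trace theorem on $\widehat\Omega$ gives
\begin{equation}\label{eq:trace}
 \sum_i|v|_{1/2,\gamma_i}^2\lesssim|v|_{H^1(\Omega^{(k)})}^2\qquad\text{for all }v\in H^1(\Omega^{(k)}).
\end{equation}

We use the following known results.
\begin{itemize}
\item Let $\cK(t,f)^2:=\inf_{u\in H^1(I)}(\|f-u\|^2+t^2\|u'\|^2)$, and define $\cK_0(t,f)$ in the same way with $u\in H_0^1(I)$. By~\cite[Chapter~1]{LM} and scaling,
\begin{equation}\label{eq:K}
 \int_0^\infty\cK(t,f)^2\,\frac{\mathrm dt}{t^2}\eqsim|f|_{1/2}^2,\qquad
 \int_0^\infty\cK_0(t,f)^2\,\frac{\mathrm dt}{t^2}\eqsim\|f\|_{00}^2 .
\end{equation}
Both functionals increase with $t$, so $\cK(t,f)^2\lesssim t|f|_{1/2}^2$ and $\cK_0(t,f)^2\lesssim t\|f\|_{00}^2$.
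\item Polynomials $P$ of degree at most $p$ satisfy, cf.~\cite[Chapter~3]{Schwab},
\begin{equation}\label{eq:poly}
 \|P'\|_I\le2\sqrt3\,p^2|I|^{-1}\|P\|_I,\qquad\|P\|_{L_\infty(I)}^2\le(p+1)^2|I|^{-1}\|P\|_I^2 .
\end{equation}
\item There is an absolute constant $c_B\ge1$ such that, for B-splines $\phi_i$ of degree $p\ge1$ on any knot vector and $v=\sum_ic_i\phi_i$, see~\cite{deBoor} and~\cite[Theorem~4.41]{Schumaker},
\begin{equation}\label{eq:deboor}
 |c_i|\le c_B^p\,|\operatorname{supp}\phi_i|^{-1/2}\,\|v\|_{\operatorname{supp}\phi_i}.
\end{equation}
\item The $L_2$-projection $\Pi$ onto a spline space of any degree $\ge0$ and any smoothness, with knot spans of length at most $h$, satisfies by~\cite[Theorem~1]{SMS}
\begin{equation}\label{eq:jackson}
 \|u-\Pi u\|\le(h/\pi)\,\|u'\|\qquad\text{for all }u\in H^1 .
\end{equation}
\end{itemize}

For $u\in\widetilde W$ and $\ell\in\NG(k)$, we define on $\Gkl$ the functions
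\[
 g_{k\ell}:=u^{(k)}-u^{(\ell,k)}\qquad\text{and}\qquad j_{k\ell}:=u^{(k)}-u^{(k,\ell)}.
\]
The first is the jump seen by the Lagrange multipliers, the second is the jump seen by the penalty term. They satisfy
\begin{equation}\label{eq:gj}
 g_{k\ell}=(u^{(k)}-u^{(\ell)})+j_{\ell k}\qquad\text{and}\qquad g_{k\ell}+g_{\ell k}=j_{k\ell}+j_{\ell k}.
\end{equation}
Because of the primal constraints, $g_{k\ell}$ is a combination of dual basis functions of $V^{(k)}$ whose traces are supported in $\Gkl$. In particular, it vanishes at both end points of $\Gkl$ and on each knot span that is only partly contained in $\Gkl$.

The next lemma is the algebraic framework of~\cite{MDT} in the form that we need. We denote by $\mathcal H^{(k)}u^{(k)}$ the extension of $u^{(k)}$ into $V^{(k)}$ with the smallest $H^1$-seminorm.

\begin{lemma}\label{lem:alg}
There is a $\delta_0\ge1$, depending only on $C_G$ and $C_Q$, such that for $\delta\ge\delta_0$,
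\begin{equation}\label{eq:S}
 \|u\|_S^2\eqsim\sum_{k}\alpha_k\Big(|\mathcal H^{(k)}u^{(k)}|_{H^1(\Omega^{(k)})}^2+\sum_{\ell\in\NG(k)}\frac{\delta p^2}{h_{k\ell}}\|u^{(k)}-u^{(k,\ell)}\|_{\Gkl}^2\Big)
\end{equation}
for all $u\in W$, and $\widetilde S$ is positive definite. The extreme eigenvalues of $\MsD F$ are the minimum and the maximum over $\mu\ne0$ of
\[
 Q(\mu):=\max_{u\in\widetilde W,\ Bu=\mu}\frac{\|B_D^\top\mu\|_S^2}{\|u\|_S^2},
\]
and $Q(\mu)\ge1$.
\end{lemma}
\begin{proof}
The second estimate in~\eqref{eq:poly}, applied across each side of $\widehat\Omega$, gives $\|\nabla v\|_{L_2(\partial\Omega^{(k)})}^2\lesssim p^2h_k^{-1}|v|_{H^1(\Omega^{(k)})}^2$ for $v\in V^{(k)}$. The interfaces of a patch do not overlap. So, by the Cauchy-Schwarz inequality, the terms of $a_e^{(k)}(v,v)$ with normal derivatives are $\lesssim\delta^{-1/2}$ times the sum of the other terms. We choose $\delta_0$ such that they are at most half of that sum. Minimizing over the interior coefficients gives~\eqref{eq:S}.

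If $u\in\widetilde W$ and $\|u\|_S=0$, then $u^{(k)}$ and all $u^{(k,\ell)}$ equal a constant $c_k$. Since $g_{k\ell}=c_k-c_\ell$ vanishes at the vertices, all constants agree. They are zero because of the Dirichlet sides.

We have $BB_D^\top=I$. Moreover, $B_D^\top\mu\in\widetilde W$, since its primal coefficients vanish. So $F$ is invertible and $\mu^\top F^{-1}\mu=\min\{\|u\|_S^2:u\in\widetilde W,\ Bu=\mu\}$. Hence $Q(\mu)=\mu^\top\MsD\mu/\mu^\top F^{-1}\mu$. The choice $u=B_D^\top\mu$ shows $Q(\mu)\ge1$.
\end{proof}

\subsection{Inverse estimates and boundary layers}

In this subsection and the next one, $\cS$ is a spline space of degree $p$ on $(0,1)$. Its inner knots have multiplicity at most $m$, and its $n$ knot spans have lengths in $[h/C_Q,h]$, where $h\le1$. Knots are always counted with their multiplicities.

\begin{lemma}\label{lem:inv}
Let $I\subseteq(0,1)$ be an interval, let $g\in\cS$ vanish outside of $\overline I$, and let $\eta:=h/p^2$. Then, for all $f\in H^{1/2}(I)$,
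\[
 \eta\|g'\|_I^2+|g|_{1/2,I}^2\lesssim|f|_{1/2,I}^2+\eta^{-1}\|g-f\|_I^2 .
\]
\end{lemma}
\begin{proof}
The function $g$ vanishes on all knot spans that are not contained in $\overline I$. Let $u\in H^1(I)$, and let $J$ be an interval of length $\tau$ within one of the other spans. For every constant $c$, we have $\|g'\|_J\lesssim\tau^{-1}\|g-c\|_J+\tau\|g''\|_J$. Taking for $c$ the mean of $u$ on $J$, we get
\[
 \|g'\|_J\lesssim\tau^{-1}\|g-u\|_J+\|u'\|_J+\tau\|g''\|_J .
\]
We square this and sum over a uniform partition of the span. By~\eqref{eq:poly}, we can choose $\tau\eqsim\eta$ such that the last term is absorbed. Summing over the spans gives $\eta\|g'\|\lesssim\cK(\eta,g)$.

Since $\cK(t,g)\le\cK(t,f)+\|g-f\|$, this proves the bound for $\eta\|g'\|^2$. The bound for $|g|_{1/2}^2$ follows from~\eqref{eq:K}, where we use the same inequality for $t\ge\eta$ and $\cK(t,g)\le t\|g'\|$ for $t\le\eta$.
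\end{proof}

A spline with at most $p/2$ knots behaves locally like a polynomial of degree $p$, wherever the knots are located.

\begin{lemma}\label{lem:local}
There is an absolute constant $\gamma\in(0,1/4]$ with the following properties. Let $v$ be a spline of degree $p$ on $J=(x_0-\rho,x_0+\rho)$ with at most $p/2$ knots in $J$.
\begin{itemize}
\item[(a)] If $v=0$ to the left of $x_0$, then $v(x_0+s)^2\le s\,(2\gamma\rho)^{-2}\|v\|_J^2$ for $0\le s\le2\gamma\rho$.
\item[(b)] For all $u\in H^1(J)$, we have $\|v'\|_{(x_0-\gamma\rho,x_0+\gamma\rho)}\lesssim p\rho^{-1}\|v-u\|_J+\|u'\|_J$.
\end{itemize}
\end{lemma}
\begin{proof}
By scaling, let $J=(-1,1)$. With $q:=\lceil p/2\rceil$, there are at most $p-q$ knots in $J$, so $v\in C^q(J)$. For $0\le\nu\le q$, we expand $v^{(\nu)}$ in B-splines of degree $p-\nu$ with an open knot vector on $J$. Fix $x$ with $|x|\le1/2$. Let $M_\nu$ be the largest modulus of a coefficient whose B-spline has $x$ in its support. Such a B-spline has more than $p-q$ knots, so one of them is $\pm1$, and its support has length at least $1/2$.

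Thus~\eqref{eq:deboor} gives $M_0\le\sqrt2\,c_B^p\|v\|_J$, and the differentiation formula for B-splines gives $M_\nu\le4pM_{\nu-1}$. Using $p\le2q$ and $q^q\le e^qq!$, we obtain
\[
 |v^{(q)}(x)|\le M_q\le c_0^q\,q!\,\|v\|_J\qquad\text{with }c_0:=8\sqrt2\,e\,c_B^2 .
\]
Set $\gamma:=1/(4c_0)$, and let $P$ be the Taylor polynomial of $v$ at $0$ of degree $q-1$. Then
\begin{equation}\label{eq:taylor}
 |v'(x)-P'(x)|\le q\,c_0\,(c_0|x|)^{q-1}\|v\|_J\le c_0\|v\|_J\qquad\text{for }|x|\le2\gamma .
\end{equation}
In case (a), we have $P=0$ and $v(0)=0$, and the claim follows by integration.

For (b), let $J_1:=(-2\gamma,2\gamma)$. We apply~\eqref{eq:taylor} to $v$ minus the mean of $u$ and get
\begin{equation}\label{eq:taylor2}
 \|(v-P)'\|_{J_1}\lesssim\|v-u\|_J+\|u'\|_J .
\end{equation}
Let $\Pi$ be the $L_2(J_1)$-projection onto the polynomials of degree $q-1$, and let $\beta(x):=(4\gamma^2-x^2)^{1/2}$. The Legendre polynomials on $J_1$ are the eigenfunctions of $y\mapsto-(\beta^2y')'$, with eigenvalues $\nu(\nu+1)$. So $\|\beta(\Pi y)'\|_{J_1}\le\min\{q\|y\|_{J_1},\|\beta y'\|_{J_1}\}$ for all $y\in H^1(J_1)$. The identity $P=\Pi(v-u)+\Pi(u-(v-P))$ now yields
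\[
 \|P'\|_{(-\gamma,\gamma)}\lesssim p\|v-u\|_J+\|u'\|_J+\|(v-P)'\|_{J_1}.
\]
Together with~\eqref{eq:taylor2}, this proves (b).
\end{proof}

\begin{lemma}\label{lem:weighted}
Let $I$ be an interval or a half-line, let $a\in(0,\infty]$, and set $\omega(x):=\min\{\operatorname{dist}(x,\partial I),a\}$. Let $v\in L_2(I)$ be a spline of degree $p$ with at most $p/2$ knots in each open subinterval of length at most $a$. Then
\[
 \|\omega v'\|_I\lesssim p\|v-u\|_I+\|\omega u'\|_I\qquad\text{for all }u\in H^1(I).
\]
\end{lemma}
\begin{proof}
We square the estimate of Lemma~\ref{lem:local}~(b) with $\rho=\rho(x_0):=\omega(x_0)/2$, multiply it by $\rho(x_0)$, and integrate over $x_0\in I$. The function $\rho$ has Lipschitz constant $1/2$. Hence $|x-x_0|\le\rho(x_0)$ implies $\frac23\rho(x)\le\rho(x_0)\le2\rho(x)$, and $|x-x_0|\le\gamma\rho(x)/2$ implies $|x-x_0|\le\gamma\rho(x_0)$. Exchanging the order of integration gives the claim.
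\end{proof}

The next lemma is a spline counterpart of the $L_2$-version of Newman's inequality for M\"untz polynomials, cf.~\cite{BEZ}, and is modeled on it.

\begin{lemma}\label{lem:newman}
Let $0<t_1\le\dots\le t_j$, where no value occurs more than $p+1$ times, and let $\sigma:=\sum_it_i^{-1}$. Let $X\subset L_2(0,\infty)$ be spanned by the functions $(t-x)_+^{p-\nu}$, where $t$ is one of the $t_i$ and $\nu\ge0$ is less than its multiplicity. Then, for each $v\in X$, there is a $w\in X$ with
\[
 v'=xw'-pw\ \text{ between the knots}\qquad\text{and}\qquad\|w\|\le\sqrt2\,\sigma\|v\| .
\]
\end{lemma}
\begin{proof}
Let $(\mathcal Mw)(x):=xw(x)+(p+1)\int_x^\infty w$, so that $(\mathcal Mw)'=xw'-pw$. We have
\[
 \mathcal M(t-x)_+^r=t\,(t-x)_+^r+\frac{p-r}{r+1}\,(t-x)_+^{r+1}.
\]
So $\mathcal M$ maps $X$ into itself and is triangular with eigenvalues $t_1,\dots,t_j$. Let $\mathcal A$ be its inverse on $X$, and let $\mathcal A^*$ be the adjoint of $\mathcal A$ in $X$. Since
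\[
 (\mathcal Mw,w)=\int_0^\infty xw^2\dd x+\frac{p+1}2\Big(\int_0^\infty w\dd x\Big)^2\ge0,
\]
the operator $\mathcal A+\mathcal A^*$ is positive semidefinite. Its trace is $2\sigma$, so its Frobenius norm is at most $2\sigma$. Because $\operatorname{tr}\mathcal A^2=\sum_it_i^{-2}>0$, we get
\[
 2\|\mathcal A\|_F^2=\|\mathcal A+\mathcal A^*\|_F^2-2\operatorname{tr}\mathcal A^2\le4\sigma^2 .
\]
Thus $w:=\mathcal Av$ has the required properties.
\end{proof}

We now show that the highest frequency in $\cS$ and the thinnest boundary layer in $\cS$ are both governed by the number
\[
 T:=p^2+p\,(1+\log p)/h .
\]

\begin{lemma}\label{lem:markov}
If $m\le p/4$, then $\|v'\|\lesssim mT\|v\|$ for all $v\in\cS$.
\end{lemma}
\begin{proof}
Let $n_*:=\min\{n,\lfloor p/(2m)\rfloor\}$. We cover $(0,1)$ by blocks of $n_*$ consecutive knot spans such that each span lies in at most two blocks. It suffices to prove the estimate on one block, which we translate to $(0,b)$. It contains at most $p/2$ knots.

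The restriction of $v$ to the block, extended by zero, lies in the space $X$ of Lemma~\ref{lem:newman} that is formed with these knots and with $b$, repeated $p+1$ times. Since $nh\ge1$, we have $(n_*h)^{-1}\le1+4m/(ph)$. Therefore,
\[
 p\,\sigma\le\frac{C_Q\,p}h\Big(\frac{p+1}{n_*}+m\sum_{1\le i<n_*}\frac1i\Big)\lesssim mT .
\]
Let $w$ be as in Lemma~\ref{lem:newman}. Lemma~\ref{lem:weighted} with $I=(0,b)$, $a=\infty$ and $u=0$ gives $\|xw'\|_{(0,b/2)}\lesssim p\|w\|$. Hence $\|v'\|_{(0,b/2)}\lesssim p\|w\|\lesssim mT\|v\|_{(0,b)}$. The other half of the block is treated by reflection.
\end{proof}

\begin{lemma}\label{lem:layer}
For each $\lambda\in[1,T]$, there is a $\theta_\lambda\in\cS$ with
\[
 \theta_\lambda(0)=1,\qquad\theta_\lambda(1)=0,\qquad\lambda\|\theta_\lambda\|^2+\lambda^{-1}\|\theta_\lambda'\|^2\lesssim1 .
\]
\end{lemma}
\begin{proof}
Let $\zeta_1<\dots<\zeta_n=1$ be the positive breakpoints and $\sigma_j:=\sum_{i\le j}\zeta_i^{-1}$. We construct $\theta_\lambda$ for three families of values.

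(i) Let $\lambda=r^2$ with $1\le r\le p$. We take $\theta_\lambda(x):=(1-x)\,r^{-2}\sum_{\nu<r}(2\nu+1)L_\nu(1-2x)$, where $L_\nu$ are the Legendre polynomials. Then $\|\theta_\lambda\|^2\le r^{-2}$, and~\eqref{eq:poly} bounds the derivative.

(ii) Let $\lambda=p/\zeta_i$ with $1\le i\le n$. We take $\theta_\lambda(x):=(1-x/\zeta_i)_+^p$ and compute the norms directly.

(iii) Let $\lambda=p\sigma_j$ with $j\le\min\{n,p/2\}$. The functions $(\zeta_i-x)_+^p$, $i\le j$, span a space $X$ whose elements belong to $\cS$ and vanish at $1$. For $\tau\ge0$, consider the Gram matrix
\[
 R(\tau):=\Big[\int_0^\infty(\zeta_i+\tau-x)_+^p\,(\zeta_l+\tau-x)_+^p\dd x\Big]_{i,l=1}^j .
\]
We have $R'(0)=bb^\top$ with $b:=(\zeta_i^p)_i$. So the function $\theta_\lambda\in X$ of minimal norm with $\theta_\lambda(0)=1$ satisfies
\begin{equation}\label{eq:gram}
 \|\theta_\lambda\|^{-2}=b^\top R(0)^{-1}b=\frac{\mathrm d}{\mathrm d\tau}\log\det R(\tau)\Big|_{\tau=0}.
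\end{equation}
By Andr\'eief's identity, $j!\det R(\tau)=\int_{(0,\infty)^j}\Phi_\tau(x)^2\dd x$, where $\Phi_\tau(x):=\det[(\zeta_i+\tau-x_l)_+^p]_{i,l=1}^j$. For pairwise distinct $x_l$, a formula of Kieburg, Kuijlaars and Stivigny~\cite[Theorem~2.3]{KKS} states that
\[
 \Phi_\tau(x)=c_{j,p}\prod_{i<l}(\zeta_l-\zeta_i)(x_l-x_i)\int_{\{U:\ Y_U+\tau I>0\}}\det(Y_U+\tau I)^{p+1-j}\dd U .
\]
Here, $\mathrm dU$ is the Haar measure on the unitary $j\times j$ matrices, $c_{j,p}>0$ is a constant, $Y_U:=\operatorname{diag}(\zeta_i)-U\operatorname{diag}(x_l)U^*$, and inequalities between matrices refer to definiteness.

If $Y_U>0$, then $Y_U\le\operatorname{diag}(\zeta_i)$ implies $\operatorname{tr}Y_U^{-1}\ge\sigma_j$, and hence $\det(Y_U+\tau I)\ge(1+\tau\sigma_j)\det Y_U$. As the domain of integration grows with $\tau$, we obtain
\[
 \det R(\tau)\ge(1+\tau\sigma_j)^{2(p+1-j)}\det R(0).
\]
Now~\eqref{eq:gram} gives $\|\theta_\lambda\|^{-2}\ge2(p+1-j)\sigma_j\ge\lambda$. Lemma~\ref{lem:newman} and Lemma~\ref{lem:weighted}, with $I=(0,\infty)$, $a=\infty$ and $u=0$, give $\|\theta_\lambda'\|\lesssim\lambda\|\theta_\lambda\|$, which completes (iii).

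Within each family, the ratio of consecutive values is $\eqsim1$. So, up to constants, we have covered the ranges $[1,p^2]$, $[p,p/\zeta_1]$ and $[p/\zeta_1,p\sigma_{j_*}]$, where $j_*:=\max\{1,\min\{n,\lfloor p/2\rfloor\}\}$. It remains to check that $T\lesssim p^2+p\sigma_{j_*}$. If $n\ge\sqrt p$, then $\zeta_i\le ih$ gives $\sigma_{j_*}\ge h^{-1}\log(1+j_*)\gtrsim h^{-1}(1+\log p)$. Otherwise, $h^{-1}\le n<\sqrt p$ and $T\lesssim p^2$.
\end{proof}

\subsection{An extension estimate}

Let $\cS_0:=\cS\cap H_0^1(0,1)$, and define $\cK_h(t,g)$ like $\cK_0(t,g)$, but with the infimum taken over $\cS_0$. We set $T_*:=T$ if $m\le p/4$ and $T_*:=p/h$ otherwise. In both cases, $1\le T_*\le T$.

\begin{lemma}\label{lem:Kh}
All $g\in\cS_0$ satisfy
\[
 \int_{1/T_*}^\infty\cK_h(t,g)^2\,\frac{\mathrm dt}{t^2}+\frac1{T_*}\|g'\|^2\lesssim m\,\|g\|_{00}^2 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: coarse scales.} The space $\cS':=\{v':v\in\cS\}$ consists of the splines of degree $p-1$ with the same inner knots. Let $\Pi$ be the $L_2$-projection onto $\cS'$. For $u\in H_0^1(0,1)$, let $z(x):=\int_0^x\Pi u'$. Then $z\in\cS_0$ and $\|z'\|\le\|u'\|$. If $\psi$ is a primitive of $z-u$, then~\eqref{eq:jackson} gives
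\[
 \|u-z\|^2=(u'-\Pi u',\psi-\Pi\psi)\le h\,\|u'\|\,\|u-z\| .
\]
Hence $\cK_h(t,g)\lesssim\cK_0(t,g)$ for $t\ge h$. For $t\le h$, we have $\cK_h(t,g)^2\le\cK_h(h,g)^2\lesssim h\|g\|_{00}^2$. Therefore,
\begin{equation}\label{eq:coarse}
 \int_{t_0}^\infty\cK_h(t,g)^2\,\frac{\mathrm dt}{t^2}\lesssim\frac h{t_0}\,\|g\|_{00}^2\qquad\text{for }0<t_0\le h .
\end{equation}
If $m>p/4$, the lemma follows from~\eqref{eq:coarse} with $t_0=h/p$ and from Lemma~\ref{lem:inv} with $f=g$. From now on, let $m\le p/4$ and $t_0:=h/(4C_Qm)$.

\emph{Step 2: smoothing within $\cS$.} We show that for each $t\in(0,t_0]$, there is a $z\in\cS$ with
\begin{equation}\label{eq:smooth}
 \|g-z\|+t\|z'\|\lesssim\cK_0(t,g).
\end{equation}
Let $a:=pt$, and let $u\in H_0^1(0,1)$ attain the infimum in $\cK_0(t,g)$. For $f\in H_0^1(0,1)$, let $e=\mathcal Rf$ be the solution of
\[
 (x+a)e'-pe=af',\qquad e(1)=0 .
\]
The operator $e\mapsto(x+a)e'-pe$ maps $\cS$ into $\cS'$, since the terms of degree $p$ cancel. Its kernel is spanned by $(x+a)^p$, and $\dim\cS'=\dim\cS-1$, so it is onto. Hence $e_0:=\mathcal Rg\in\cS$.

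Testing the equation with $e$ gives $(p+\frac12)\|e\|^2+\frac a2e(0)^2=-a(f',e)$, so $\|\mathcal Rf\|\le t\|f'\|$. Integrating the equation gives $(x+a)e+(p+1)\int_x^1e=af$. Testing this with $e$ gives $a\|e\|^2\le a(f,e)$, so $\|\mathcal Rf\|\le\|f\|$. Therefore, $\|e_0\|\le\|g-u\|+t\|u'\|\lesssim\cK_0(t,g)$.

By reflection, there is an $e_1\in\cS$ with $(1-x+a)e_1'+pe_1=ag'$ that satisfies the same bound. We set $z:=g-c\,(e_0+e_1)$ with $c:=(1+a)/(1+2a)\le1$. The two differential equations yield
\[
 z'=\frac{x(1-x)}{(x+a)(1-x+a)}\,g'-\frac{cp}{x+a}\,e_0+\frac{cp}{1-x+a}\,e_1 .
\]
With $\omega(x):=\min\{x,1-x,a\}$, this gives $t\|z'\|\le p^{-1}\|\omega g'\|+\|e_0\|+\|e_1\|$. An interval of length $a$ contains at most $m(1+C_Qa/h)\le p/2$ inner knots. So Lemma~\ref{lem:weighted} gives $p^{-1}\|\omega g'\|\lesssim\|g-u\|+t\|u'\|$, and~\eqref{eq:smooth} is proved.

\emph{Step 3: fine scales.} Let $1/T\le t\le t_0$. Since $u$ vanishes at both end points,
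\[
 z(0)^2+z(1)^2\lesssim t^{-1}\|z-u\|^2+t\|(z-u)'\|^2\lesssim t^{-1}\cK_0(t,g)^2 .
\]
We subtract from $z$ the function $z(0)\theta_{1/t}$, with $\theta_{1/t}$ from Lemma~\ref{lem:layer}, and the analogous layer at $x=1$. The result lies in $\cS_0$ and still satisfies~\eqref{eq:smooth}. So $\cK_h(t,g)\lesssim\cK_0(t,g)$ for these $t$. Together with~\eqref{eq:K} and~\eqref{eq:coarse}, this bounds the integral.

Finally, we use~\eqref{eq:smooth} with $t:=\min\{t_0,(mT)^{-1}\}\eqsim(mT)^{-1}$. Lemma~\ref{lem:markov} gives
\[
 \|g'\|^2\lesssim\|z'\|^2+t^{-2}\|g-z\|^2\lesssim t^{-2}\cK_0(t,g)^2\lesssim mT\,\|g\|_{00}^2 .\qedhere
\]
\end{proof}

We pass from this interpolation estimate to an extension by separation of variables. For polynomials, degree-robust extensions and their connection to interpolation are classical, cf.~\cite{BCMP,BDM}. For splines, an extension estimate with the factor $p$ in place of $m$ is given in~\cite[Theorem~4.2]{ST19}.

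\begin{lemma}\label{lem:ext}
For each $g\in\cS^{(k,1)}\cap H_0^1(0,1)$, there is a $v\in\cS^{(k,1)}\otimes\cS^{(k,2)}$ with $v(\cdot,0)=g$ that vanishes on the other three sides of $\widehat\Omega$ and satisfies $|v|_{H^1(\widehat\Omega)}^2\lesssim m\|g\|_{00}^2$. The analogous statement holds for each side.
\end{lemma}
\begin{proof}
The previous lemmas apply to both univariate spaces with $h=\widehat h_k$. Let $(\psi_i)$ be an $L_2$-orthonormal basis of $\cS^{(k,1)}\cap H_0^1(0,1)$ whose derivatives are orthogonal as well. Let $\lambda_i:=\|\psi_i'\|\ge\pi$ and $g=\sum_ig_i\psi_i$. Then $\cK_h(t,g)^2=\sum_ig_i^2\,t^2\lambda_i^2/(1+t^2\lambda_i^2)$. With $\lambda_i^*:=\min\{\lambda_i,T_*\}$, this gives
\[
 \int_{1/T_*}^\infty\cK_h(t,g)^2\,\frac{\mathrm dt}{t^2}=\sum_ig_i^2\,\lambda_i\arctan\frac{T_*}{\lambda_i}\ge\frac\pi4\sum_ig_i^2\lambda_i^* .
\]
We set $v(x,y):=\sum_ig_i\psi_i(x)\theta_{\lambda_i^*}(y)$, with the layers in $\cS^{(k,2)}$ from Lemma~\ref{lem:layer}. By orthogonality,
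\[
 |v|_{H^1(\widehat\Omega)}^2=\sum_ig_i^2\big(\lambda_i^2\|\theta_{\lambda_i^*}\|^2+\|\theta_{\lambda_i^*}'\|^2\big)\lesssim\sum_ig_i^2\lambda_i^*+\frac1{T_*}\|g'\|^2,
\]
and Lemma~\ref{lem:Kh} gives the claim.
\end{proof}

\subsection{Estimates on a single interface}

For $g\in H^{1/2}(0,1)$ and $\nu\ge0$, let $\overline g_\nu$ be the mean of $g$ on $I_\nu:=(2^{-\nu-1},2^{-\nu})$. Restricting the double integral to the sets $I_\nu\times I_\nu$ and $I_\nu\times I_{\nu+1}$ gives
\begin{equation}\label{eq:dyadic}
 \sum_{\nu\ge0}\big(|\overline g_\nu-\overline g_{\nu+1}|^2+2^\nu\|g-\overline g_\nu\|_{I_\nu}^2\big)\lesssim|g|_{1/2}^2 .
\end{equation}
Since $\|g-\overline g_0\|_{(0,1)}\lesssim|g|_{1/2}$, the Cauchy-Schwarz inequality yields
\begin{equation}\label{eq:means}
 \big|\,\|g\|_{(0,1)}-|\overline g_\nu|\,\big|\le\|g-\overline g_\nu\|_{(0,1)}\lesssim\sqrt{\nu+1}\,|g|_{1/2}.
\end{equation}
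The following is a variant of the classical edge lemma, cf.~\cite{BPS}.

\begin{lemma}\label{lem:hardy}
Let $I=(0,b)$, $g\in H^{1/2}(I)$ and $0<r\le b$. If $g(s)^2\le s\,r^{-2}\|g\|_I^2$ for $0<s<r$, then $N_0(g)\lesssim(1+\log(b/r))\,|g|_{1/2,I}$.
\end{lemma}
\begin{proof}
By scaling, let $b=1$. Let $L$ be the smallest integer with $2^{-L}\le r^2/4$, so $L\eqsim1+\log(1/r)$. The assumption gives $|\overline g_L|\le\|g\|/2$. So~\eqref{eq:means} yields first $\|g\|^2\lesssim L|g|_{1/2}^2$ and then $\overline g_\nu^2\lesssim L|g|_{1/2}^2$ for all $\nu\le L$. We use the assumption on $(0,2^{-L})$ and~\eqref{eq:dyadic} on the rest of $I$, and obtain
\[
 N_0(g)^2\lesssim\|g\|^2+\sum_{\nu<L}\big(\overline g_\nu^2+2^\nu\|g-\overline g_\nu\|_{I_\nu}^2\big)\lesssim L^2|g|_{1/2}^2 .\qedhere
\]
\end{proof}

For $u\in\widetilde W$, we define the energy of an interface by
\[
 E_{k\ell}=E_{\ell k}:=|u^{(k)}|_{1/2,\Gkl}^2+|u^{(\ell)}|_{1/2,\Gkl}^2+\frac{\delta p^2}{h_{k\ell}}\big(\|j_{k\ell}\|_{\Gkl}^2+\|j_{\ell k}\|_{\Gkl}^2\big).
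\]
It involves no values from outside of $\Gkl$. With $\alpha_{k\ell}:=\min\{\alpha_k,\alpha_\ell\}$, the estimates~\eqref{eq:trace} and~\eqref{eq:S} therefore give, for any number of neighbors,
\begin{equation}\label{eq:Esum}
 \sum_k\sum_{\ell\in\NG(k)}\alpha_{k\ell}E_{k\ell}\lesssim\|u\|_S^2 .
\end{equation}

\begin{lemma}\label{lem:interface}
Let $u\in\widetilde W$, let $\vx$ be an end point of $\Gamma:=\Gkl$, let $s$ be the arc length measured from $\vx$, and let $\eta_k:=h_k/p^2$. Then
\begin{align}
 |g_{k\ell}|_{1/2,\Gamma}^2+\int_0^{\min\{\eta_k,|\Gamma|\}}g_{k\ell}^2\,\frac{\mathrm ds}s&\lesssim E_{k\ell},\label{eq:ia}\\
 N_\vx(g_{k\ell})^2&\lesssim N_\vx(g_{\ell k})^2+E_{k\ell},\label{eq:ib}\\
 N_\vx(g_{k\ell})^2&\lesssim\Big(1+\log_+\frac{|\Gamma|}{\rho_k(\vx)}\Big)^2E_{k\ell}.\label{eq:ic}
\end{align}
\end{lemma}
\begin{proof}
Let $I:=G_k^{-1}(\Gamma)$, regarded as a subinterval of $(0,1)$, and let $h:=\widehat h_k$. Then $|I|/h\eqsim|\Gamma|/h_k$. The pull-back $g$ of $g_{k\ell}$, extended by zero, belongs to the spline space of that side. We may assume that $g\ne0$. Then $I$ contains a whole knot span, so $|I|\ge h/C_Q$.

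We apply Lemma~\ref{lem:inv}, where $f$ is the pull-back of $u^{(k)}-u^{(\ell)}$. By~\eqref{eq:gj} and $\eta_k^{-1}\le\delta p^2/h_{k\ell}$, we get $|g_{k\ell}|_{1/2,\Gamma}^2+\eta_k\|g_{k\ell}'\|_\Gamma^2\lesssim E_{k\ell}$. Since $g_{k\ell}(s)^2\le s\|g_{k\ell}'\|_\Gamma^2$, this proves~\eqref{eq:ia}.

For $s\ge\eta_k$, the second identity in~\eqref{eq:gj} gives $g_{k\ell}^2/s\le2g_{\ell k}^2/s+2\eta_k^{-1}(j_{k\ell}+j_{\ell k})^2$. Together with~\eqref{eq:ia}, this proves~\eqref{eq:ib}.

For~\eqref{eq:ic}, we combine Lemma~\ref{lem:hardy} with~\eqref{eq:ia}. Without loss of generality, $\vx$ corresponds to the left end point $x_0$ of $I$. By $g(x_0+s)^2\le s\|g'\|_I^2$ and~\eqref{eq:poly}, the assumption of Lemma~\ref{lem:hardy} always holds with $r=h/(2\sqrt3\,C_Qp^2)$. Since $|I|\ge h/C_Q$, we have $|I|/r\lesssim(p|I|/h)^2$. This proves~\eqref{eq:ic} if $\vx$ is not fat for $\Omega^{(k)}$. It also covers the case $m>p/4$, in which $\rho_k(\vx)\le16h_k/p$.

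Now let $\vx$ be fat for $\Omega^{(k)}$ and $m\le p/4$. We extend $g$ by zero to $(-\infty,x_0)$. To the left of the right end point of $I$, all knots of this extension have multiplicity at most $m$. If $x_0>0$, this holds because they are inner knots. If $x_0=0$, then Alg.~F is used. In that case, the first $p$ B-splines do not contribute to $g$, so $0$ is at most a simple knot.

Let $\rho:=\min\{|I|,ph/(8C_Qm)\}$. The interval $(x_0-\rho,x_0+\rho)$ contains at most $m(1+2C_Q\rho/h)\le p/2$ knots of the extension. By Lemma~\ref{lem:local}~(a), the assumption of Lemma~\ref{lem:hardy} holds with $r=2\gamma\rho$. Since $|I|/r\lesssim1+m|I|/(ph)\lesssim1+|\Gamma|/\rho_k(\vx)$, we obtain~\eqref{eq:ic}.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $u\in\widetilde W$ and $w:=B_D^\top Bu$. By Lemma~\ref{lem:alg}, it suffices to show $\|w\|_S^2\lesssim m\Lambda^2\|u\|_S^2$. With $\vartheta_{k\ell}:=\alpha_\ell/(\alpha_k+\alpha_\ell)$, the definitions of $B$ and $D$ give, as in~\cite{STT},
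\begin{equation}\label{eq:w}
 w^{(k)}|_{\Gkl}=\vartheta_{k\ell}\,g_{k\ell}\qquad\text{and}\qquad w^{(k,\ell)}=-\vartheta_{k\ell}\,g_{\ell k}.
\end{equation}
In particular, $w^{(k)}$ vanishes at the corners of $\Omega^{(k)}$. We extend it side by side with Lemma~\ref{lem:ext} and split each side into its interfaces with~\eqref{eq:sum}. This gives
\[
 |\mathcal H^{(k)}w^{(k)}|_{H^1(\Omega^{(k)})}^2\lesssim m\sum_{\ell\in\NG(k)}\vartheta_{k\ell}^2\,\|g_{k\ell}\|_{00,\Gkl}^2 .
\]
Using~\eqref{eq:S} and $\alpha_k\vartheta_{k\ell}^2\le\alpha_{k\ell}$, we get
\begin{equation}\label{eq:wS}
 \|w\|_S^2\lesssim\sum_k\sum_{\ell\in\NG(k)}\alpha_{k\ell}\Big(m\|g_{k\ell}\|_{00,\Gkl}^2+\frac{\delta p^2}{h_{k\ell}}\|g_{k\ell}+g_{\ell k}\|_{\Gkl}^2\Big).
\end{equation}
By~\eqref{eq:gj}, \eqref{eq:ia} and~\eqref{eq:Esum}, it follows that
\begin{equation}\label{eq:reduced}
 \|w\|_S^2\lesssim m\|u\|_S^2+m\sum_k\sum_{\ell\in\NG(k)}\sum_{\vx}\alpha_{k\ell}\,N_\vx(g_{k\ell})^2,
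\end{equation}
where $\vx$ runs over the two end points of $\Gkl$. If $\rho_k(\vx)\ge\rho_\ell(\vx)$, we apply~\eqref{eq:ic}. Otherwise, we apply first~\eqref{eq:ib} and then~\eqref{eq:ic} for $g_{\ell k}$. In both cases, $N_\vx(g_{k\ell})^2\lesssim\Lambda^2E_{k\ell}$, and~\eqref{eq:Esum} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:T}]
We have to bound the triple sum in~\eqref{eq:reduced} by a multiple of $\Lambda_T^2\|u\|_S^2$. By~\eqref{eq:ib}, it suffices to treat one of the two functions $g_{k\ell}$ and $g_{\ell k}$ for each interface and each end point. At a vertex of type (T), which is fat for $\Omega^{(i)}$, the estimate~\eqref{eq:ic} gives
\begin{equation}\label{eq:arms}
 N_\vx(g_{ik})^2\lesssim\Lambda_T^2E_{ik}\qquad\text{and}\qquad N_\vx(g_{i\ell})^2\lesssim\Lambda_T^2E_{i\ell}.
\end{equation}
For both types of vertices, it remains to treat $\Gamma:=\Gkl$. We may assume $h_k\ge h_\ell$.

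Let $b:=|\Gamma|/\max\{C_T,C_G^2\}$. All interfaces and Dirichlet sides named in (T) or (D) have length at least $b$. We set $[f]^2:=\int_{\eta_k}^bf(s)^2s^{-1}\dd s$, and $[f]:=0$ if $b\le\eta_k$. Since $b\eqsim|\Gamma|$, every $g$ satisfies $b^{-1}\|g\|_\Gamma^2\lesssim|g|_{1/2,\Gamma}^2+\int_0^bg^2s^{-1}\dd s$. Hence~\eqref{eq:ia} and~\eqref{eq:gj} give
\begin{equation}\label{eq:stem}
 N_\vx(g_{k\ell})^2\lesssim E_{k\ell}+[u_{k\ell}-u_{\ell k}]^2 .
\end{equation}
Here, $u_{k\ell}(s)$ is the value of $u^{(k)}$ at the point of $\Gkl$ with arc length $s$ from $\vx$, and likewise for other pairs of indices.

For $f\in H^{1/2}(-b,b)$, we average $(f(s)-f(-s))^2\le2(f(s)-f(y))^2+2(f(y)-f(-s))^2$ over $y\in(-s,s)$ and use $|s\pm y|\le2s$. This gives
\begin{equation}\label{eq:cross}
 \int_0^b(f(s)-f(-s))^2\,\frac{\mathrm ds}s\lesssim|f|_{1/2,(-b,b)}^2 .
\end{equation}
For each of the patches $\Omega^{(r)}$ named in (T) or (D), let $\gamma_r(\vx)$ be the union of the two interfaces or Dirichlet sides of $\Omega^{(r)}$ that meet in $\vx$, and let $P_r(\vx):=|u^{(r)}|_{1/2,\gamma_r(\vx)}^2$.

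If $\vx$ is of type (D), then $u^{(k)}$ and $u^{(\ell)}$ vanish on the Dirichlet sides. So~\eqref{eq:stem} and~\eqref{eq:cross} give
\begin{equation}\label{eq:typeD}
 N_\vx(g_{k\ell})^2\lesssim E_{k\ell}+P_k(\vx)+P_\ell(\vx).
\end{equation}
If $\vx$ is of type (T), we go around the vertex:
\[
 u_{k\ell}-u_{\ell k}=(u_{k\ell}-u_{ki})+(u_{ki}-u_{ik})+(u_{ik}-u_{i\ell})+(u_{i\ell}-u_{\ell i})+(u_{\ell i}-u_{\ell k}).
\]
By~\eqref{eq:cross}, the values of $[\,\cdot\,]^2$ for the first, third and fifth term are bounded by multiples of $P_k(\vx)$, $P_i(\vx)$ and $P_\ell(\vx)$. By~\eqref{eq:gj}, the second term equals $j_{ki}-g_{ik}$ and the fourth equals $g_{i\ell}-j_{\ell i}$. Since $h_{ik}\le h_k$ and $h_{i\ell}\le h_\ell\le h_k$, we have $[j_{ki}]^2\le E_{ik}$ and $[j_{\ell i}]^2\le E_{i\ell}$. With~\eqref{eq:arms} and~\eqref{eq:stem}, we arrive at
\begin{equation}\label{eq:typeT}
 N_\vx(g_{k\ell})^2\lesssim E_{k\ell}+\Lambda_T^2(E_{ik}+E_{i\ell})+P_i(\vx)+P_k(\vx)+P_\ell(\vx).
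\end{equation}

We multiply~\eqref{eq:typeD} and~\eqref{eq:typeT} by $\alpha_{k\ell}$ and sum over the vertices. In~\eqref{eq:typeT}, we use $\alpha_{k\ell}\le C_T\min\{\alpha_i,\alpha_k,\alpha_\ell\}$. Each interface has two end points, and the arcs $\gamma_r(\vx)$ cover almost every point of $\partial\Omega^{(r)}$ at most twice. So~\eqref{eq:Esum}, \eqref{eq:trace} and~\eqref{eq:S} give the required bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Here, $C_G$ and $C_Q$ are absolute constants, $m=1$, $h_k\eqsim1/n$, and all interfaces have length $1$. The pinwheel satisfies the assumptions of Theorem~\ref{thm:T} with $C_T=1$. So the upper bounds follow from Theorems~\ref{thm:main} and~\ref{thm:T}.

For the lower bounds, let $r:=1$ for Alg.~A on the checkerboard and $r:=p$ otherwise. Set $\tau:=1/\max\{n,p\}$, $\rho:=r\tau$ and $L:=\log(1/\rho)$. We have to show $\kappa(\MsD F)\gtrsim(1+L)^2$. Since $\kappa\ge1$, we may assume that $L$ exceeds a suitable absolute constant.

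\emph{The smallest eigenvalue.} Let $\mu$ be the unit vector that belongs to one dual basis function, with trace $\phi$ on $\Gkl$. If $Bu=\mu$, then $g_{k\ell}=\pm\phi$, and all other jumps $g$, including $g_{\ell k}$, vanish. By~\eqref{eq:gj} and~\eqref{eq:S}, we have $\|u\|_S^2\gtrsim\delta p^2n\|\phi\|^2$. From $\cK_0(t,\phi)\le\min\{\|\phi\|,t\|\phi'\|\}$, \eqref{eq:K} and~\eqref{eq:poly}, we get $\|\phi\|_{00}^2\lesssim\|\phi\|\|\phi'\|\lesssim p^2n\|\phi\|^2$. So~\eqref{eq:wS} shows $Q(\mu)\lesssim1$, and the smallest eigenvalue is $\lesssim1$.

\emph{A test function.} We identify the central patch $\Omega^{(k)}$ with $(0,1)^2$. Let $\phi_1,\dots,\phi_N$ be its univariate B-splines, with knots $\xi_i$ and Greville points $\xi_i^*:=(\xi_{i+1}+\dots+\xi_{i+p})/p$. Let $\Delta_i:=(\xi_{i+p}-\xi_i)/p\le\tau$. Then $\Delta_i=\xi_i^*-\xi_{i-1}^*$ for $2\le i\le N$, and $\Delta_1=\Delta_{N+1}=0$. From $\int\phi_i=(\xi_{i+p+1}-\xi_i)/(p+1)$, we get
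\begin{equation}\label{eq:mass}
 \tfrac12\Delta_{i+1}\le\int_0^1\phi_i\dd x\le\Delta_i+\Delta_{i+1}.
\end{equation}
Let $d$ be the distance to the nearest corner, $\chi:=\log_+(d/\rho)$, $\chi_{i,l}:=\chi(\xi_i^*,\xi_l^*)$, and
\[
 v(x,y):=\sum_{i,l}\chi_{i,l}\,\phi_i(x)\,\phi_l(y).
\]
The coefficients of $\partial_xv$ are $(\chi_{i,l}-\chi_{i-1,l})/\Delta_i$. The corresponding B-splines of degree $p-1$ have integrals $\Delta_i$ and form a partition of unity. So Jensen's inequality and~\eqref{eq:mass} give
\[
 \|\partial_xv\|_{L_2}^2\le\sum_{i\ge2}\sum_l\Big(\frac{\chi_{i,l}-\chi_{i-1,l}}{\Delta_i}\Big)^2\Delta_i(\Delta_l+\Delta_{l+1})\lesssim\int_{(0,1)^2}\max\{\rho,d\}^{-2}\lesssim L .
\]
Here, we have used that $|\nabla\chi|\le1/\max\{\rho,d\}$ and that this bound varies by at most a constant factor on sets of diameter $3\tau\le3\rho$. By symmetry, $|v|_{H^1}^2\lesssim L$.

We define $u$ by $u^{(k)}:=v|_{\partial\Omega^{(k)}}$ and $u^{(k,\ell)}:=v|_{\Gkl}$ for the central patch, and by zero for all other patches. This is possible because the grids match. Since $\xi_r^*\le\rho$, the first $r$ and the last $r$ coefficients of $v$ along each side vanish. So the traces of $v$ have zeros of order at least $r$ at the corners.

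Consequently, the coefficients of all primal basis functions and of their copies vanish. At a corner of a patch, this is immediate. At a T-junction of the pinwheel, we have $r=p$. The extension of $v|_{\Gkl}$ by zero is then a $C^{p-1}$-spline on the long side of $\Omega^{(\ell)}$, and by local linear independence it only involves B-splines supported in $\Gkl$. Thus $u\in\widetilde W$. All penalty terms vanish, so $\|u\|_S^2\lesssim L$.

\emph{The largest eigenvalue.} Let $g:=v(\cdot,0)$. By~\eqref{eq:trace}, $|g|_{1/2}^2\lesssim L$. Using~\eqref{eq:mass} and only the Greville points in $[1/4,3/4]$, we find $\|g\|\ge\int_0^1g\gtrsim L$. By~\eqref{eq:means}, there is an absolute constant $c>0$ such that $|\overline g_\nu|\gtrsim L$ whenever $\nu+1\le cL$. Hence
\[
 N_0(g)^2\ge\tfrac12\sum_\nu\overline g_\nu^2\gtrsim L^3 .
\]
Let $\Omega^{(\ell)}$ be the neighbor across this side and let $w:=B_D^\top Bu$. By~\eqref{eq:w}, $w^{(\ell)}$ equals $-g/2$ on $\Gkl$ and vanishes on the rest of $\partial\Omega^{(\ell)}$. We apply~\eqref{eq:trace} to the arc of $\partial\Omega^{(\ell)}$ of length $2$ that is centered at the corner $(0,0)$. With~\eqref{eq:S}, we obtain $\|w\|_S^2\gtrsim N_0(g)^2\gtrsim L^3$. So $Q(Bu)\gtrsim L^2$, and Lemma~\ref{lem:alg} completes the proof.
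\end{proof}

\begin{thebibliography}{99}

\bibitem{Arnold}
D.~N. Arnold. An interior penalty finite element method with discontinuous elements. {\em SIAM J. Numer. Anal.}, 19(4):742--760, 1982.

\bibitem{BCMP}
I.~Babu\v{s}ka, A.~Craig, J.~Mandel, and J.~Pitk\"aranta. Efficient preconditioning for the $p$-version finite element method in two dimensions. {\em SIAM J. Numer. Anal.}, 28(3):624--661, 1991.

\bibitem{BCPS}
L.~Beir\~ao da Veiga, D.~Cho, L.~F. Pavarino, and S.~Scacchi. BDDC preconditioners for isogeometric analysis. {\em Math. Models Methods Appl. Sci.}, 23(6):1099--1142, 2013.

\bibitem{BDM}
C.~Bernardi, M.~Dauge, and Y.~Maday. Polynomials in the Sobolev world. Preprint, 2007.

\bibitem{deBoor}
C.~de~Boor. On local linear functionals which vanish at all B-splines but one. In {\em Theory of Approximation with Applications}, pages 120--145. Academic Press, 1976.

\bibitem{BEZ}
P.~Borwein, T.~Erd\'elyi, and J.~Zhang. M\"untz systems and orthogonal M\"untz-Legendre polynomials. {\em Trans. Amer. Math. Soc.}, 342(2):523--542, 1994.

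\bibitem{BPS}
J.~H. Bramble, J.~E. Pasciak, and A.~H. Schatz. The construction of preconditioners for elliptic problems by substructuring.~I. {\em Math. Comp.}, 47:103--134, 1986.

\bibitem{DGS12}
M.~Dryja, J.~Galvis, and M.~Sarkis. Neumann-Neumann methods for a DG discretization on geometrically nonconforming substructures. {\em Numer. Methods Partial Differential Equations}, 28(4):1194--1226, 2012.

\bibitem{DGS13}
M.~Dryja, J.~Galvis, and M.~Sarkis. A FETI-DP preconditioner for a composite finite element and discontinuous Galerkin method. {\em SIAM J. Numer. Anal.}, 51(1):400--422, 2013.

\bibitem{Farhat}
C.~Farhat, M.~Lesoinne, P.~Le~Tallec, K.~Pierson, and D.~Rixen. FETI-DP: A dual-primal unified FETI method I: A faster alternative to the two-level FETI method. {\em Int. J. Numer. Methods Eng.}, 50:1523--1544, 2001.

\bibitem{Hofer}
C.~Hofer. Analysis of discontinuous Galerkin dual-primal isogeometric tearing and interconnecting methods. {\em Math. Models Methods Appl. Sci.}, 28(1):131--158, 2018.

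\bibitem{HL}
C.~Hofer and U.~Langer. Dual-primal isogeometric tearing and interconnecting solvers for multipatch dG-IgA equations. {\em Comput. Methods Appl. Mech. Eng.}, 316:2--21, 2017.

\bibitem{HCB}
T.~J.~R. Hughes, J.~A. Cottrell, and Y.~Bazilevs. Isogeometric analysis: CAD, finite elements, NURBS, exact geometry and mesh refinement. {\em Comput. Methods Appl. Mech. Eng.}, 194:4135--4195, 2005.

\bibitem{KKS}
M.~Kieburg, A.~B.~J. Kuijlaars, and D.~Stivigny. Singular value statistics of matrix products with truncated unitary matrices. {\em Int. Math. Res. Not.}, 2016(11):3392--3424, 2016. Numbering as in arXiv:1501.03910.

\bibitem{KPJT}
S.~Kleiss, C.~Pechstein, B.~J\"uttler, and S.~Tomar. IETI -- Isogeometric Tearing and Interconnecting. {\em Comput. Methods Appl. Mech. Eng.}, 247--248:201--215, 2012.

\bibitem{LM}
J.-L. Lions and E.~Magenes. {\em Non-Homogeneous Boundary Value Problems and Applications, Vol.~I}. Springer, 1972.

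\bibitem{MDT}
J.~Mandel, C.~R. Dohrmann, and R.~Tezaur. An algebraic theory for primal and dual substructuring methods by constraints. {\em Appl. Numer. Math.}, 54(2):167--193, 2005.

\bibitem{vP}
T.~von Petersdorff. {\em Randwertprobleme der Elastizit\"atstheorie f\"ur Polyeder -- Singularit\"aten und Approximation mit Randelementmethoden}. PhD thesis, TH Darmstadt, 1989.

\bibitem{SMS}
E.~Sande, C.~Manni, and H.~Speleers. Sharp error estimates for spline approximation: explicit constants, $n$-widths, and eigenfunction convergence. {\em Math. Models Methods Appl. Sci.}, 29(6):1175--1205, 2019. Numbering as in arXiv:1810.13418.

\bibitem{ST19}
R.~Schneckenleitner and S.~Takacs. Condition number bounds for IETI-DP methods that are explicit in $h$ and $p$. {\em Math. Models Methods Appl. Sci.}, 30(11):2067--2103, 2020.

\bibitem{ST20}
R.~Schneckenleitner and S.~Takacs. Convergence theory for IETI-DP solvers for discontinuous Galerkin Isogeometric Analysis that is explicit in $h$ and $p$. {\em Comput. Methods Appl. Math.}, published online 2021. arXiv:2005.09546.

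\bibitem{ST21}
R.~Schneckenleitner and S.~Takacs. Towards a IETI-DP solver on non-matching multi-patch domains. arXiv:2103.02536, 2021.

\bibitem{STT}
R.~Schneckenleitner and S.~Takacs. IETI-DP methods for discontinuous Galerkin multi-patch Isogeometric Analysis with T-junctions. arXiv:2109.13147, 2021.

\bibitem{Schumaker}
L.~L. Schumaker. {\em Spline Functions: Basic Theory}. Cambridge University Press, third edition, 2007.

\bibitem{Schwab}
C.~Schwab. {\em $p$- and $hp$-Finite Element Methods}. Oxford University Press, 1998.

\bibitem{TakacsDG}
S.~Takacs. Discretization error estimates for discontinuous Galerkin Isogeometric Analysis. arXiv:1901.03263, 2019.

\bibitem{TT}
S.~Takacs and S.~Tyoler. Dual-primal Isogeometric Tearing and Interconnecting solvers for adaptively refined multi-patch configurations. arXiv:2510.08148, 2025.

\end{thebibliography}

\end{document}
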